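\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,tabularx,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\A}{\mathbf A}
\newcommand{\N}{\mathbf N}
\newcommand{\cS}{\mathcal S}
\newcommand{\Cl}[2]{\mathcal C_{#1,#2,\le k}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\TS}{TS}
\DeclareMathOperator{\bin}{bin}

\title{A Square-Root Law for Latent Observation in Positive-Data Learning of Multiple Context-Free Languages}
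\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite observation, that is, a homomorphism into a finite monoid, tells a
distributional learner which tuples it may merge. Kuriyama showed that
tuple-substitutable multiple context-free languages remain identifiable from
positive data when the observation is withheld and only a bound $k$ on its size
is known. The cost of withholding it was left between $2^{\Omega(\sqrt k)}$ and
a doubly exponential function of $k$. We show that the cost is
$2^{k^{1/2+o(1)}}$.

For fixed fan-out and rule rank, we give a set-driven learner whose running time
and number of characteristic examples are polynomial up to a factor
$2^{O(\sqrt k\log^2k)}$. For single-spine presentations the same holds for the
total length of the examples. At fan-out one, every learner needs
$2^{\Omega(\sqrt k\log k)}$ examples.

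The learner rests on a theorem about finite monoids. One explicitly computable
matrix representation of the free monoid, of dimension
$2^{O(\sqrt k\log^2k)}$, linearly determines every observation of size at most
$k$. In contrast, the smallest finite observation refining all of them has
$2^{2^{k^{1/2+o(1)}}}$ values.
\end{abstract}

\section{Introduction}

A learner in Gold's positive-data model is never told that it has generalized
too far \cite{Gold,Angluin80}. Distributional learning avoids overgeneralization
by assuming that two expressions which share one context share all contexts.
Clark and Eyraud used this assumption for context-free languages
\cite{ClarkEyraud}, and Yoshinaka extended it to the tuples of multiple
context-free grammars (MCFGs) \cite{Yoshinaka11}. Kuriyama \cite{Kuriyama}
requires it only for tuples that have the same componentwise value under a
finite observation $h:\Sigma^*\to M$. The resulting classes include every
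regular language for a suitable $h$, as well as the usual examples of multiple
and cross-serial agreement.

The observation depends on the target, and the learner may not have it. This
leads to the question raised in \cite{Kuriyama}: \emph{how much time and data
does a learner lose if it knows only that $|M|\le k$?} That paper restores
identifiability by using the product of all candidate observations, which has
doubly exponential size. It also proves that $2^{\Omega(\sqrt k)}$ examples are
necessary. There are $2^{\Omega(k)}$ inequivalent candidates, so even a learner
that treats them one at a time stays far above this lower bound.

\paragraph{Main results: a square-root law.}
We show that $1/2$ is the correct exponent of $k$. Table~\ref{tab} summarizes
the bounds.

\begin{table}[t]
\centering\small
\caption{Characteristic data for a single-spine presentation $G$, at fixed
alphabet and fan-out.}
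\label{tab}
\begin{tabularx}{\textwidth}{llX}
\hline
Information & Learner & Size of characteristic sample\\
\hline
$h$ supplied & canonical \cite{Kuriyama} & at most $k^{O(1)}|G|^3$ \cite{Kuriyama}\\
$k$ known & universal refinement \cite{Kuriyama} & at least $2^{2^{\Omega(\sqrt k\log k)}}$ (Corollary~\ref{cor:index})\\
$k$ known & present paper & at most $2^{O(\sqrt k\log^2k)}|G|^3$ (Theorem~\ref{thm:main})\\
$k$ known & any & at least $2^{\Omega(\sqrt k)}$ \cite{Kuriyama}; at fan-out one, at least $2^{\Omega(\sqrt k\log k)}$ (Theorem~\ref{thm:lower})\\
\hline
\end{tabularx}
\end{table}

\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item \textbf{Learning under a latent observation.}
Fix the fan-out and the rule rank. Given only $k$ and a positive sample, our
learner outputs an MCFG in $2^{O(\sqrt k\log^2k)}$ times polynomial time, and it
never overgeneralizes. A target presentation $G$ has a characteristic sample of
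$2^{O(\sqrt k\log^2k)}|G|$ words. In the single-spine case the total length is
$2^{O(\sqrt k\log^2k)}|G|^3$ (Theorem~\ref{thm:main}).

\item \textbf{A small universal linear observation.}
There is a homomorphism $\lambda$ from $\Sigma^*$ to matrices of dimension
$2^{O(\sqrt k\log^2k)}$ such that every observation of size at most $k$ is a
linear function of $\lambda$, on words of all lengths. It is computable within
the same bound (Theorem~\ref{thm:linear}). The learner uses linear dependence
of $\lambda$-values where the earlier learner used equality of $h$-values.

\item \textbf{Lower bounds.}
The dimension in (II), and the data bound in (I) at fan-out one, are optimal up
to one factor $\log k$ in the exponent (Theorem~\ref{thm:lower}). The size of
the smallest universal finite observation is determined to the same precision
in its second exponent (Corollary~\ref{cor:index}).
\end{enumerate}

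\paragraph{Relation to earlier distributional learning.}
The target classes, the use of anchors and exposing contexts, and the deletion
argument for lower bounds come from \cite{Kuriyama} and its predecessors. The
main new work is the proof of (II). Section~\ref{sec:comparison} gives further
credits.

\section{Preliminaries and the Target Class}

Throughout, $\Sigma\supseteq\{0,1\}$ is a fixed finite alphabet, $k\ge2$, and
$\log$ is to base two. Implied constants depend only on $\Sigma$ and on the
fan-out and rank bounds $f,b\ge1$. Put
\[
  \Phi_k:=2^{\sqrt k\log^2k}.
\]

\subsection{Positive-data learning}

A \emph{text} for $L$ is an infinite sequence listing exactly the words of $L$.
A learner maps finite sequences of words to grammars. It \emph{identifies} $L$
if, on every text for $L$, all but finitely many of its hypotheses generate $L$.
It is \emph{set-driven} if its hypothesis depends only on the set $K$ of words
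seen. A finite $S\subseteq L$ is a \emph{characteristic sample} if the
hypothesis generates $L$ whenever $S\subseteq K\subseteq L$ \cite{Higuera}. We
write $\|K\|_+:=\sum_{w\in K}\max(1,|w|)$. Our learner returns the empty
language on the empty sample, so we consider only nonempty targets and samples.

\subsection{MCFG presentations and tuple distributions}

We use MCFGs \cite{Seki} with nondeleting rules. A rule of \emph{rank} $r$ has
the form $A\to\rho(B_1,\dots,B_r)$. Its \emph{template} $\rho$ is a tuple of
words over $\Sigma$ and variables. There is one variable for each component of
each child, and it occurs exactly once. Substitution of tuples gives
$\rho(\vec x_1,\dots,\vec x_r)$. We write $L_A$ for the set of tuples derived
from $A$; their arity is the \emph{fan-out} of $A$.

An \emph{$(f,b)$-presentation} is such a grammar with fan-out at most $f$ and
rank at most $b$ in which every nonterminal is reachable and productive. Its
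size $|G|$ is the number of symbols in its rules. A single-spine presentation in
the sense of \cite{Kuriyama} becomes an $(f,1)$-presentation, larger by at most
a constant factor, when its lexical children are inlined
\cite[Proposition~2.14]{Kuriyama}. Our results for rank one therefore cover
single-spine presentations.

A \emph{sentence context} $E$ of arity $d$ is a word over $\Sigma$ and the holes
$\square_1,\dots,\square_d$ in which each hole occurs once, in any order.
Filling the holes gives $E[\vec x]$. We say that $E$ \emph{accepts} $\vec x$ if
$E[\vec x]\in L$, and write $\vec x\approx_L\vec y$ if the same contexts accept
$\vec x$ and $\vec y$. A context, a template and all children but one together
form a context for the remaining child. Replacing children one at a time
therefore gives
\begin{equation}\label{eq:cong}
 \vec x_i\approx_L\vec y_i\ (1\le i\le r)
 \quad\Longrightarrow\quad
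 \rho(\vec x_1,\dots,\vec x_r)\approx_L\rho(\vec y_1,\dots,\vec y_r).
\end{equation}

\begin{definition}[The target class \cite{Kuriyama}]
An \emph{observation} of size $|M|$ is a homomorphism $h:\Sigma^*\to M$ into a
finite monoid, applied to tuples componentwise. A language $L$ is
\emph{$(f,h)$-tuple-substitutable} if $\vec x\approx_L\vec y$ whenever $\vec x$
and $\vec y$ have arity at most $f$, satisfy $h(\vec x)=h(\vec y)$, and are
accepted by a common context. The class $\Cl fb$ consists of the languages that
have an $(f,b)$-presentation and are $(f,h)$-tuple-substitutable for some $h$ of
size at most $k$.
\end{definition}

\subsection{Linear observations}

Let $\F$ be the field of $p$ elements, where $p$ is the least prime above $k$;
thus $p\le2k$. For a monoid $M$, the monoid algebra $\F M$ has basis $M$. We
extend homomorphisms on $\Sigma^*$ linearly to $\F\Sigma^*$, and $\ker$ always
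denotes the kernel of this linear map.

\begin{definition}[Universal linear observation]
A \emph{linear observation} of dimension $D$ is a monoid homomorphism
$\lambda:\Sigma^*\to\F^{D\times D}$. It is \emph{$k$-universal} if
$\ker\lambda\subseteq\ker h$ for every observation $h$ of size at most $k$. The
\emph{feature} of a tuple is
$\lambda(\vec x):=\lambda(x_1)\otimes\dots\otimes\lambda(x_d)$. A list of tuples
is treated as one long tuple.
\end{definition}

Each variable of a template occurs once, and matrix multiplication is
multilinear. Hence $\lambda(\rho(\vec x_1,\dots,\vec x_r))$ is a multilinear
function of $\lambda(\vec x_1),\dots,\lambda(\vec x_r)$.

\begin{lemma}[Span guard]\label{lem:guard}
Let $\lambda$ be $k$-universal, let $U$ be a set of $d$-tuples, and suppose that
$\lambda(\vec x)\in\spn\lambda(U)$. For every observation $h$ of size at most
$k$ there is $\vec u\in U$ with $h(\vec u)=h(\vec x)$.
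\end{lemma}

\begin{proof}
Some linear map sends $\lambda(w)$ to $h(w)\in\F M$ for all $w$. Its $d$th
tensor power sends $\lambda(\vec y)$ to the basis vector $h(\vec y)$ of
$\F[M^d]$. A basis vector lies in the span of a set of basis vectors only if it
is one of them.
\end{proof}

\section{Examples}

\begin{example}[Exponentially many observations]
Keep all binary words shorter than $n$ distinct, split $\{0,1\}^n$ into two
classes, and put all other words in one class. This is a congruence with
$2^n+2$ classes. Varying the split gives $2^{\Omega(k)}$ inequivalent
observations of size at most $k$. The direct sum of the regular representations
of all candidate observations is $k$-universal, but its dimension is therefore
$2^{\Omega(k)}$.
\end{example}

The next family stores a bijection on $s$ points in a monoid of size $O(s^2)$.
It is the source of our lower bounds.

\begin{example}[Address tables]\label{ex:tables}
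Let $s=2^q$ with $q\ge1$, and let
$\Delta=\{\mathtt a,\mathtt b,\mathtt c,\mathtt d,\#\}$. List the
\emph{addresses} $\{\mathtt a,\mathtt b\}^q$ as $x_1,\dots,x_s$, and put
\[
 L_s:=\#\,x_1\{\mathtt c,\mathtt d\}^q\,x_2\{\mathtt c,\mathtt d\}^q\cdots
 x_s\{\mathtt c,\mathtt d\}^q\,\#.
\]
For each bijection $\tau:\{\mathtt a,\mathtt b\}^q\to\{\mathtt c,\mathtt d\}^q$,
put
\[
 X_\tau:=\{x_i\tau(x_i):1\le i\le s\}^+,\qquad
 Y_\tau:=\Delta^*\#X_\tau\#\Delta^*.
\]
Then $L_s\cap Y_\tau$ consists of the single word
$w_\tau:=\#x_1\tau(x_1)\cdots x_s\tau(x_s)\#$.
\end{example}

\begin{proposition}[Address tables have small observations]\label{prop:tables}
The syntactic morphism $\eta_\tau$ of $Y_\tau$ has size at most $24s^2$. The
language $L_s$ is substitutable at arity one under the trivial observation, and
$L_s\setminus\{w_\tau\}$ is $(1,\eta_\tau)$-tuple-substitutable.
\end{proposition}

\begin{proof}
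A quotient $v^{-1}X_\tau$ is empty, or equals $x^{-1}X_\tau$ for some
$x\in\{\mathtt a,\mathtt b\}^{<q}$, or equals $yX_\tau^*$ for some
$y\in\{\mathtt c,\mathtt d\}^{\le q}$. There are thus at most $3s$ such
quotients. Since $\tau$ is a bijection, the same bound holds for the quotients
$X_\tau u^{-1}$.

The words of $\{\mathtt a,\mathtt b\}^*\{\mathtt c,\mathtt d\}^*$ fall into at
most $4s^2+1$ syntactic classes, since those with a part longer than $q$ are
not factors of $X_\tau$. Any other word without $\#$ can be cut as $uv$ between
a letter of $\{\mathtt c,\mathtt d\}$ and a following letter of
$\{\mathtt a,\mathtt b\}$. In a word of $X_\tau$ such a cut is a block boundary.
So the class of $uv$ is determined by $X_\tau u^{-1}$ and $v^{-1}X_\tau$, giving
at most $9s^2$ classes. The words of $Y_\tau$ form one class. The class of any
other word containing $\#$ is determined by the same two quotients, where $u$
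precedes the first $\#$ and $v$ follows the last. The total is at most
$22s^2+2$.

Let $\psi$ be the letter-to-letter morphism identifying $\mathtt c$ and
$\mathtt d$. Then $L_s$ is the inverse image of one word. Two words with a
common accepting context have the same image under $\psi$, and so have the same
accepting contexts. If they also agree under $\eta_\tau$, they have the same
accepting contexts for $L_s\setminus Y_\tau$.
\end{proof}

Enumerate $\Delta$ as $\delta_0,\dots,\delta_4$ and define the morphism
$\bin:\Delta^*\to\Sigma^*$ by $\bin(\delta_i):=0^i1$.

\begin{lemma}[Binary encoding]\label{lem:binary}
For each observation $\eta:\Delta^*\to M$ there is an observation $\hat\eta$ on
$\Sigma^*$, of size at most $25|M|+6$, such that $\hat\eta(\bin w)$ determines
$\eta(w)$. If $L$ is $(1,\eta)$-tuple-substitutable, then $\bin L$ is
$(1,\hat\eta)$-tuple-substitutable.
\end{lemma}

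\begin{proof}
A binary word without the factor $0^5$ is uniquely of the form $0^j$ or
$0^i1\bin(w)0^j$, with $i,j\le4$. Give it the value $j$ or $(i,\eta(w),j)$,
respectively. Give all other words a zero value. The value of a concatenation
is determined by the values of its parts, so this defines $\hat\eta$. The value
of $\bin(\delta_iw)$ is $(i,\eta(w),0)$, which determines $\eta(\delta_iw)$.

A context $u\square_1v$ accepts $0^i1\bin(w)0^j$ for $\bin L$ exactly when
$u0^i1=\bin(u')$ and $0^jv=\bin(v')$ with $u'wv'\in L$. Substitutability
therefore transfers to words with the same triple. Words with zero value have
no accepting context, and each value $j$ belongs to only one word.
\end{proof}

\section{A Small Universal Linear Observation}\label{sec:linear}

The proof proceeds as follows. From a monoid of size at most $k$ we extract
small automata, called probes. A set of probes defines a quotient monoid with a
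short description. We show that a suitable quotient loses only an ideal whose
products vanish after about $\sqrt k$ factors, once we restrict to a suitable
corner of the monoid algebra. The square root arises because a nonzero product
of $2n$ factors has $n^2$ subproducts through its midpoint, and all of them are
supported on the same $k$ elements. Finally, the observation is a linear
combination of the contributions of these corners, and we enumerate all short
descriptions.

We use the following published results. The second and third depend on the
classification of finite simple groups.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Let $J$ be a $\mathcal J$-class of a finite monoid, with $r$
$\mathcal R$-classes, $l$ $\mathcal L$-classes and Sch\"utzenberger group
$\Gamma$. Then $|J|=rl|\Gamma|$. The partial right action of the monoid on $J$
consists of $r$ copies of an action on $\Gamma\times\{1,\dots,l\}$ that commutes
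with left multiplication by $\Gamma$. The dual statement holds on the left
\cite[\S\S2.4, 3.5]{CliffordPreston}.
\item There are $2^{O(\log^3n)}$ groups of order $n$ up to isomorphism
\cite{Pyber}.
\item A group of composite order $n$ has a proper subgroup of order at least
$\sqrt n$ \cite{Lev}.
\item Given the structure constants of a finite-dimensional algebra over $\F$,
its Jacobson radical and the simple factors of its semisimple quotient are
computable in time polynomial in the dimension and $p$ \cite{Ronyai}.
\end{enumerate}

Until Section~\ref{sec:construction}, fix a surjective observation
$h:\Sigma^*\to M$ with $|M|\le k$, and put $\A:=\F M$.

\subsection{Probes}

Number the $\mathcal J$-classes of $M$ as $J_1,\dots,J_t$ so that multiplication
on either side never decreases the index. The span $\A_i$ of
$J_i\cup\dots\cup J_t$ is an ideal, with $\A_{t+1}=0$. For $z\ne0$ let $\nu(z)$
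be the largest $i$ with $z\in\A_i$.

\begin{definition}[Probes and their costs]
For $\alpha\le\beta$, the \emph{window} $[\alpha,\beta]$ is the bimodule
$\A_\alpha/\A_{\beta+1}$. Its cost is its dimension. For $J=J_i$, write
$J^{\mathrm r}$ and $J^{\mathrm l}$ for $\A_i/\A_{i+1}$ viewed as a right and as
a left module. In the notation of (F1), their costs are
\[
 c(J^{\mathrm r}):=l\sqrt{|\Gamma|},\qquad
 c(J^{\mathrm l}):=r\sqrt{|\Gamma|}.
\]
Windows and these one-sided modules are the \emph{probes}. The cost of a set of
probes is the sum of their costs. A probe \emph{separates} $u,v\in M$ if $u-v$
acts nontrivially on it; for a window, either side may be used.
\end{definition}

By (F1),
\begin{equation}\label{eq:area}
 \sum_Jc(J^{\mathrm l})\,c(J^{\mathrm r})=|M|\le k.
\end{equation}
For a set $\cS$ of probes, the pairs separated by no member of $\cS$ form a
congruence $\sim_\cS$ on $M$. Put $\N_\cS:=\spn\{u-v:u\sim_\cS v\}$. This is the
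kernel of $\A\to\F[M/{\sim_\cS}]$, and it annihilates every probe in $\cS$.

\begin{lemma}[Short codes]\label{lem:codes}
A set $\cS$ of cost $c$ has a code of $O(c\log k)$ bits that determines the
observation $\Sigma^*\to M/{\sim_\cS}$ up to isomorphism. Decoding uses no other
information about $h$ and takes time $\Phi_k^{O(1)}$ times a polynomial in the
code length.
\end{lemma}

\begin{proof}
Letters act on the basis of a window by partial maps, so we list its left and
right transition tables. For $J^{\mathrm r}$ we use (F1). We give $l$, the
order of $\Gamma$, and the position of $\Gamma$ in a fixed list of groups. By
(F2) the position takes $O(\log^3|\Gamma|)=O(\sqrt{|\Gamma|})$ bits. For each
letter we then give the images of the $l$ points $(1,j)$, using $O(l\log k)$
bits in all. Left probes are dual. The quotient $M/{\sim_\cS}$ is the joint
transition monoid of the decoded actions and is found by breadth-first search.

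It remains to construct the list of groups of order at most $k$. Start with the
trivial group and the groups of prime order, and proceed by increasing order. By
(F3), any other group embeds in a wreath product $\Gamma'\wr S_n$, where
$\Gamma'$ is already listed and $n\le\sqrt k$. This wreath product has order
$2^{O(\sqrt k\log k)}$, and the group has at most $\log k$ generators. So there
are $\Phi_k^{O(1)}$ generating tuples to try. Duplicates are removed by
isomorphism tests, each taking time $k^{O(\log k)}$.
\end{proof}

\begin{lemma}[Products inside one class]\label{lem:flat}
If $y_1,\dots,y_n\in\rad\A$ and $y_1\cdots y_n$ acts nontrivially on
$J^{\mathrm r}$, then $n<c(J^{\mathrm r})$.
\end{lemma}

\begin{proof}
By (F1), $\A$ acts through $l\times l$ matrices over $\F\Gamma$. Since
$p>|\Gamma|$, Maschke's theorem applies. Over the algebraic closure of $\F$,
this matrix algebra is a product of full matrix algebras of degrees $ld$ with
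$d^2\le|\Gamma|$. The image of $\rad\A$ in each factor is nilpotent, so any
product of $ld$ of its elements is zero.
\end{proof}

\subsection{Long products of differences}

Put $T:=\lceil\sqrt k\log k\rceil$. For integers $a,q\ge0$ with $2^a<2t$ and
$q2^a<t$, the \emph{standard window} with label $(a,q)$ is
\[
 [\,q2^a+1,\ \min\{t,(q+2)2^a\}\,].
\]
Windows with different labels are counted separately. Give each standard window
\emph{weight} $1$, each left probe $J^{\mathrm l}$ weight $c(J^{\mathrm r})$,
and all other probes weight $0$. Call a pair of elements of $M$
\emph{conspicuous} if the probes separating it have total weight at least $T$.

\begin{lemma}[Sampling]\label{lem:sampling}
Some set $\cS_0$ of cost $O(\sqrt k\log k)$ separates every conspicuous pair.
\end{lemma}

\begin{proof}
For each $a$, a $\mathcal J$-class lies in at most two standard windows. With
\eqref{eq:area}, this shows that the sum of weight times cost over all probes is
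$O(k\log k)$. Select each probe of weight $\omega$ independently with
probability $\min\{1,3\omega(\ln k)/T\}$. The expected cost is
$O(k\log^2k/T)=O(\sqrt k\log k)$, and the cost is at most twice its expectation
with probability at least $1/2$. A conspicuous pair is left unseparated with
probability at most $k^{-3}$. There are fewer than $k^2/2$ pairs, so with
probability at least $3/4$ all conspicuous pairs are separated. Some selection
has both properties.
\end{proof}

\begin{proposition}[Long products vanish]\label{prop:grid}
Let $\cS\supseteq\cS_0$, and let $e\in\A$ be an idempotent with
$e\N_\cS e\subseteq\rad\A$. Then $(e\N_\cS e)^{10T}=0$.
\end{proposition}

\begin{proof}
We first assign a standard window to each interval $[\alpha,\beta]$ with
$\alpha<\beta$. Take the least $a$ with $2^a\ge\beta-\alpha$, and the $q$ with
$q2^a<\alpha\le(q+1)2^a$. The window $(a,q)$ contains the interval. Intervals
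assigned to $(a,q)$ satisfy $\beta-\alpha>2^{a-1}$ and start among $2^a$
consecutive integers. Hence, among intervals with disjoint interiors, at most
two are assigned to the same label.

Put $n:=5T$ and suppose that the claim fails. Since $\N_\cS$ is spanned by
differences, there is a nonzero product $x_n\cdots x_1\,y_1\cdots y_n$ with
\[
 x_i=e(u_i-u_i')e,\qquad y_j=e(v_j-v_j')e,\qquad
 u_i\sim_\cS u_i',\qquad v_j\sim_\cS v_j'.
\]
None of these pairs is conspicuous. For $0\le i,j\le n$ put
\[
 z_{ij}:=x_i\cdots x_1\,e\,y_1\cdots y_j\ne0,\qquad \nu_{ij}:=\nu(z_{ij}).
\]
The numbers $\nu_{ij}$ are nondecreasing in both indices. To each \emph{cell}
$(i,j)$ with $1\le i,j\le n$ attach the interval $[\alpha,\beta]$, where
\[
 \alpha:=\nu_{i-1,j-1},\qquad \beta:=\max\{\nu_{i,j-1},\nu_{i-1,j}\}.
\]
In any window containing this interval, both $x_iz_{i-1,j-1}$ and
$z_{i-1,j-1}y_j$ are nonzero. So $u_i-u_i'$ acts nontrivially on the left of
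that window, and $v_j-v_j'$ acts nontrivially on the right. We count cells of
three kinds.

\emph{Cells with $\alpha<\beta=\nu_{i,j-1}$.} Fix $j$. The intervals of these
cells have disjoint interiors, and their assigned windows all separate
$v_j,v_j'$. Fewer than $T$ standard windows do so. There are therefore fewer
than $2T$ such cells for each $j$.

\emph{Cells with $\alpha<\beta=\nu_{i-1,j}$.} The same argument with the pair
$u_i,u_i'$ gives fewer than $2T$ such cells for each $i$.

\emph{Cells with $\alpha=\beta$.} Fix $i$, and fix a value $\alpha$ that occurs
for such a cell. Then $J_\alpha^{\mathrm l}$ separates $u_i,u_i'$. The indices
$j$ with $\nu_{i-1,j-1}=\nu_{i-1,j}=\alpha$ are consecutive, and the product of
the corresponding $y_j$ acts nontrivially on $J_\alpha^{\mathrm r}$. By
Lemma~\ref{lem:flat} their number is less than $c(J_\alpha^{\mathrm r})$, which
is the weight of $J_\alpha^{\mathrm l}$. Summing over $\alpha$ gives fewer than
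$T$ such cells for each $i$, because $u_i,u_i'$ is not conspicuous.

Every cell is of one of these kinds. Thus $n^2<5Tn$, a contradiction.
\end{proof}

\subsection{Linked idempotents}

We next find corners $e\A e$ on which a cheap set of probes meets the hypothesis
of Proposition~\ref{prop:grid}.

\begin{definition}[Admissible systems and linked sets]
A finite family $(e_\pi)_{\pi\in\Pi}$ of orthogonal idempotents in a
finite-dimensional algebra is \emph{admissible} if it sums to $1$ and its
nonzero members reduce, modulo the radical, to the identities of the simple
factors. For $U\subseteq\Pi$ put $e_U:=\sum_{\pi\in U}e_\pi$. Given an
admissible system in $\A$, call a nonempty $U$ \emph{linked} if for all
$\pi,\pi'\in U$, equal or not, at least one of $e_\pi\A e_{\pi'}$ and
$e_{\pi'}\A e_\pi$ is nonzero.
\end{definition}

Fix an admissible system in $\A$. Let $h_U:\F\Sigma^*\to e_U\A e_U$ be the
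algebra homomorphism with $h_U(\eps)=e_U$ and $h_U(a)=e_Uh(a)e_U$ for
$a\in\Sigma$.

\begin{lemma}[Reduction to linked sets]\label{lem:linked}
The map $h$ is a linear combination of the maps $h_U$ with $U$ linked.
\end{lemma}

\begin{proof}
Inserting $1=\sum e_\pi$ at every cut position gives
\[
 h(a_1\cdots a_n)=\sum_{\pi_0,\dots,\pi_n}
 e_{\pi_0}h(a_1)e_{\pi_1}\cdots h(a_n)e_{\pi_n}.
\]
Let $h'_V$ collect the terms with $\{\pi_0,\dots,\pi_n\}=V$. It is zero unless
$V$ is linked. Since $h_U=\sum_{\emptyset\ne V\subseteq U}h'_V$, inclusion and
exclusion gives $h'_V=\sum_{\emptyset\ne U\subseteq V}(-1)^{|V\setminus U|}h_U$.
Nonempty subsets of linked sets are linked.
\end{proof}

\begin{proposition}[Linked sets have cheap covers]\label{prop:cover}
If $U$ is linked, then $|U|\le\sqrt{2k}$. Moreover, there is a set $\cS_U$ of
cost $O(\sqrt k\log k)$ such that every $\cS\supseteq\cS_U$ satisfies
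\[
 e_\pi\notin\N_\cS\quad(\pi\in U),\qquad e_U\N_\cS e_U\subseteq\rad\A.
\]
\end{proposition}

\begin{proof}
Let $V\subseteq U$ have $v\ge1$ elements. At least $v^2/2$ ordered pairs
$(\pi,\pi')\in V^2$ satisfy $e_\pi\A e_{\pi'}\ne0$. These subspaces are
independent, so $v^2/2\le k$.

Say that a one-sided probe \emph{sees} $\pi$ if $e_\pi$ acts nontrivially on it.
If $0\ne z\in e_\pi\A e_{\pi'}$ and $J=J_{\nu(z)}$, then $J^{\mathrm l}$ sees
$\pi$ and $J^{\mathrm r}$ sees $\pi'$. Let $\xi$ be the largest number of
elements of $V$ seen per unit cost by a one-sided probe. Counting pairs and
using \eqref{eq:area},
\[
 v^2/2\le\sum_J\xi c(J^{\mathrm l})\cdot\xi c(J^{\mathrm r})\le\xi^2k.
\]
So some probe sees $v'\ge1$ elements of $V$ at cost at most $\sqrt{2k}\,v'/v$.
Start with $V=U$, and repeatedly select such a probe and remove what it sees.
The resulting set $\cS_U$ sees all of $U$ and has cost at most
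$\sqrt{2k}\sum_{v\le|U|}1/v=O(\sqrt k\log k)$.

Let $\cS\supseteq\cS_U$ and $\pi\in U$. If $e_\pi\in\N_\cS+\rad\A$, then $e_\pi$
acts on each probe in $\cS$ as a nilpotent idempotent, and hence as zero. This
is impossible. The image of $\N_\cS$ in $\A/\rad\A$ is an ideal, so it is a sum
of simple factors, and it omits those indexed by $U$. Both assertions follow.
\end{proof}

\subsection{The construction}\label{sec:construction}

The next lemma is a form of the classical triangular representation of products
of ideals; compare \cite{Lewin}.

\begin{lemma}[Powers of an ideal]\label{lem:power}
Let $I$ be a proper ideal of $\F\Sigma^*$ of codimension at most $k$, and let
$n\ge1$. From the algebra $\F\Sigma^*/I$ and the images of the letters, one can
construct in time $k^{O(n)}$ a linear observation of dimension $k^{O(n)}$ whose
kernel is contained in $I^n$.
\end{lemma}

\begin{proof}
Choose a set $W\ni\eps$ of words forming a basis modulo $I$. For $w\in W$ and
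$a\in\Sigma$ write
\[
 wa=\sum_{w'\in W}c_{w,a,w'}\,w'+\kappa_{w,a},\qquad\kappa_{w,a}\in I.
\]
Take a vector space with basis the pairs $(\sigma,w)$, where $w\in W$ and
$\sigma$ is a sequence of fewer than $n$ elements of $W\times\Sigma$. Let
letters act by
\[
 (\sigma,w)\cdot a:=\sum_{w'}c_{w,a,w'}(\sigma,w')+(\sigma(w,a),\eps),
\]
omitting the last term if the extended sequence has length $n$. Let
$\kappa_\sigma$ be the product of the elements $\kappa_{w,a}$ along $\sigma$.
The map $(\sigma,w)\mapsto\kappa_\sigma w+I^n$ is a homomorphism of right
modules, and $1+I^n$ is in its image. An element acting as zero therefore lies
in $I^n$.
\end{proof}

\begin{theorem}[Small universal linear observation]\label{thm:linear}
Given $k$, one can construct in time $2^{O(\sqrt k\log^2k)}$ a $k$-universal
linear observation of dimension $2^{O(\sqrt k\log^2k)}$.
\end{theorem}

\begin{proof}
\emph{Construction.}
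Choose a constant $C$ so that codes of $C\sqrt k\log^2k$ bits suffice, for every
$h$, for each set $\cS_0\cup\cS_U$ and for each single probe of cost at most
$\sqrt k$. Decode all well-formed codes up to this length, abandoning a code if
its transition monoid exceeds $k$ elements. This gives a family $\mathcal P$ of
$\Phi_k^{O(1)}$ observations $g:\Sigma^*\to P_g$, each of size at most $k$.

The algebra $\mathbf Q:=\F\Sigma^*/\bigcap_{g\in\mathcal P}\ker g$ is the
subalgebra of $\prod_g\F P_g$ generated by the letters. Its dimension is at most
$k|\mathcal P|$. Compute an admissible system $(\epsilon_\pi)$ in $\mathbf Q$,
using (F4) and lifting idempotents. The lifting is effective: if $x^2-x$ is
nilpotent, then $x^{p^j}$ is idempotent once $p^j\ge\dim\mathbf Q$, and
orthogonality is obtained by working in the corner complementary to the
idempotents already lifted.

Each $g\in\mathcal P$ induces a map on $\mathbf Q$, also written $g$. At most
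$k$ indices satisfy $g(\epsilon_\pi)\ne0$. For each nonempty set $U$ of at most
$\sqrt{2k}$ such indices, let $I_{g,U}$ be the kernel of the algebra
homomorphism given by
\[
 \eps\mapsto g(\epsilon_U),\qquad
 a\mapsto g(\epsilon_U)\,g(a)\,g(\epsilon_U)\quad(a\in\Sigma).
\]
It is a proper ideal of codimension at most $k$. Apply Lemma~\ref{lem:power} to
each $I_{g,U}$ with $n=10T$, and let $\lambda$ be the direct sum of the results.
There are at most $|\mathcal P|(k+1)^{\sqrt{2k}}$ summands, each of dimension
$k^{O(T)}$. The dimension and the running time are thus $\Phi_k^{O(1)}$.

\emph{Universality.}
Let $h$ have size at most $k$; we may assume that it is surjective. We first
transfer the system $(\epsilon_\pi)$ to $\A=\F M$. Let $\widehat{\mathbf Q}$ be
the image of $\F\Sigma^*$ in $\mathbf Q\times\A$. The kernel of
$\widehat{\mathbf Q}\to\mathbf Q$ is $0\times\mathbf Z$, where
$\mathbf Z:=h(\bigcap_g\ker g)$. For every $\mathcal J$-class, one of its two
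one-sided probes has cost at most $\sqrt k$ and is therefore annihilated by
$\mathbf Z$. Hence $\mathbf Z\A_i\mathbf Z\subseteq\A_{i+1}$ for all $i$, and
$\mathbf Z^{2t}=0$.

Because this kernel is nilpotent, $(\epsilon_\pi)$ lifts to an admissible system
in $\widehat{\mathbf Q}$. Its image $(e_\pi)$ in $\A$ is admissible, since a
surjection of finite-dimensional algebras maps the radical onto the radical.

Let $U$ be linked for $(e_\pi)$, put $\cS:=\cS_0\cup\cS_U$, and let
$\theta:\A\to\F[M/{\sim_\cS}]$ be the quotient map. By Lemma~\ref{lem:codes},
$g:=\theta\circ h$ belongs to $\mathcal P$ up to isomorphism. The two maps from
$\widehat{\mathbf Q}$ to $\F P_g$, through $\mathbf Q$ and through $\A$, agree
on the letters. So they agree everywhere, and $g(\epsilon_\pi)=\theta(e_\pi)$.
By Proposition~\ref{prop:cover}, the pair $(g,U)$ was used in the construction.
Moreover $I_{g,U}=\ker(\theta\circ h_U)$, so
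\[
 h_U(I_{g,U})\subseteq\N_\cS\cap e_U\A e_U=e_U\N_\cS e_U.
\]
Propositions~\ref{prop:cover} and~\ref{prop:grid} now give
$h_U(I_{g,U}^{10T})=0$. Thus $\ker\lambda\subseteq\ker h_U$ for every linked
$U$, and Lemma~\ref{lem:linked} gives $\ker\lambda\subseteq\ker h$.
\end{proof}

\section{Soundness and Exact Reconstruction}\label{sec:learner}

Let $\lambda$ be the observation of Theorem~\ref{thm:linear}, of dimension $D$.
The features of tuples of any one arity up to $f$ span at most
$m:=D^{2f}=\Phi_k^{O(1)}$ dimensions. The learner first uses $\lambda$ to build
a membership test from the sample. It then extracts a grammar with that test.

\subsection{The guarded closure of a sample}

A context $E$ and a tuple $\vec u$, of arity at most $f$, are \emph{observed} if
$E[\vec u]\in K$. A template $\rho$, of rank at most $b$ and with all arities at
most $f$, is \emph{observed} if some word $E[\rho(\vec u_1,\dots,\vec u_r)]$ is
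in $K$. Each observed object is specified by a sample word, a bounded number of
cut positions, and a labelling of the pieces. So there are $\|K\|_+^{O(1)}$ of
them.

\begin{definition}[Guarded closure]
For observed $E,E_1,\dots,E_r$ and $\rho$ of matching arities, a \emph{witness}
is a list $(\vec u_1,\dots,\vec u_r)$ such that all the words $E_i[\vec u_i]$ and
$E[\rho(\vec u_1,\dots,\vec u_r)]$ are in $K$. Let $\vdash$ be the least relation
closed under the inference
\[
 \frac{E_1\vdash\vec x_1\quad\cdots\quad E_r\vdash\vec x_r}
      {E\vdash\rho(\vec x_1,\dots,\vec x_r)},
\]
which is allowed when $\lambda(\vec x_1,\dots,\vec x_r)$ is in the span of the
features of the witnesses. For $r=0$ this says that $E\vdash\vec u$ whenever
$E[\vec u]\in K$. Put $\cl(K):=\{w:\square_1\vdash(w)\}$.
\end{definition}

\begin{lemma}[Soundness of the closure]\label{lem:sound}
If $K\subseteq L\in\Cl fb$, then $K\subseteq\cl(K)\subseteq L$. Membership of
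$w$ in $\cl(K)$ is decidable in time polynomial in $\Phi_k$, $\|K\|_+$ and $|w|$.
\end{lemma}

\begin{proof}
The first inclusion is the case $r=0$. For the second, let $h$ witness
$L\in\Cl fb$. We show by induction that $E\vdash\vec x$ implies
$E[\vec x]\in L$. For an allowed inference, Lemma~\ref{lem:guard} gives a
witness with $h(\vec u_i)=h(\vec x_i)$ for all $i$. The context $E_i$ accepts
both tuples, so $\vec u_i\approx_L\vec x_i$. By \eqref{eq:cong}, $E$ accepts
$\rho(\vec x_1,\dots,\vec x_r)$.

Templates are nondeleting, so a proof of $\square_1\vdash(w)$ uses only tuples
of factors of $w$. There are polynomially many such tuples. We compute $\vdash$
on them by iteration, testing each guard by Gaussian elimination.
\end{proof}

\begin{definition}[Test set]
Let $G$ be an $(f,b)$-presentation. For each nonterminal $A$, choose
$U_A\subseteq L_A$ whose features form a basis of $\spn\lambda(L_A)$. Choose a
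context $\chi_A$ with $\chi_A[L_A]\subseteq L(G)$ by removing an $A$-subtree
from a successful derivation, taking $\square_1$ for the start symbol. The
\emph{test set} $\TS(G)\subseteq L(G)$ consists of the words $\chi_A[\vec u]$
with $\vec u\in U_A$, and the words $\chi_A[\rho(\vec u_1,\dots,\vec u_r)]$ for
all rules $A\to\rho(B_1,\dots,B_r)$ and all $\vec u_i\in U_{B_i}$.
\end{definition}

\begin{lemma}[Completeness of the closure]\label{lem:complete}
Let $G$ be an $(f,b)$-presentation.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\TS(G)\subseteq K$, then $L(G)\subseteq\cl(K)$.
\item If $\TS(G)\subseteq L\in\Cl fb$, then $L(G)\subseteq L$.
\item $\TS(G)$ has at most $2m^b|G|$ words. If $b=1$, a test set of size
$O(m^2|G|^3)$, with a derivation of each word, is computable in time polynomial
in $\Phi_k$ and $|G|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a rule $A\to\rho(B_1,\dots,B_r)$, every member of
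$U_{B_1}\times\dots\times U_{B_r}$ is a witness for
$\chi_A,\chi_{B_1},\dots,\chi_{B_r}$ and $\rho$. Their features span the feature
of every list in $L_{B_1}\times\dots\times L_{B_r}$. Induction on derivations
gives $\chi_A\vdash\vec x$ for all $\vec x\in L_A$, which proves (i). Taking
$K=\TS(G)$ and using Lemma~\ref{lem:sound} proves (ii).

The count in (iii) follows from $|U_A|\le m$. For $b=1$, start with all $U_A$
empty. Apply rules to the tuples already selected, and add a result to $U_A$
whenever it enlarges $\spn\lambda(U_A)$. There are at most $m|G|$ additions.
When none is possible, linearity and induction show that the spans are
complete. Each addition lengthens an earlier tuple by at most $|G|$ letters, so
every selected tuple has length at most $m|G|^2$. A simple path from the start
symbol to $A$ gives a context $\chi_A$ with at most $|G|$ letters. The size
bound follows.
\end{proof}

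\subsection{Extracting a grammar under a branching cap}

The \emph{row} of a tuple $\vec x$ is the set of observed contexts $E$ with
$E[\vec x]\in\cl(K)$. The row $R$ of an observed tuple is nonempty. Let $O_R$ be
the set of observed tuples with row $R$, and put $V_R:=\spn\lambda(O_R)$.

The hypothesis $\widehat G(K)$ has these rows as nonterminals, and a start rule
$\widehat S\to R$ whenever $\square_1\in R$. For an observed template $\rho$, it
has the rule $R\to\rho(R_1,\dots,R_r)$ if, for all $\vec v_i\in O_{R_i}$, the
tuple $\rho(\vec v_1,\dots,\vec v_r)$ has row $R$ and its feature lies in $V_R$.
By Lemma~\ref{lem:sound}, the grammar is constructible in time polynomial in
$\Phi_k$ and $\|K\|_+$.

\begin{proposition}[Reconstruction under a branching cap]\label{prop:general}
If $K\subseteq L\in\Cl fb$, then $L(\widehat G(K))\subseteq L$. Every
$(f,b)$-presentation $G$ of $L$ yields a characteristic sample of at most
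$\Phi_k^{O(1)}|G|$ words.
\end{proposition}

\begin{proof}
We show by induction that if $R$ derives $\vec x$, then $\lambda(\vec x)\in V_R$
and every context in $R$ accepts $\vec x$. Consider a rule applied to
$\vec x_1,\dots,\vec x_r$. The first assertion follows by multilinearity. For
each $i$, Lemma~\ref{lem:guard} gives $\vec v_i\in O_{R_i}$ with the same
$h$-value as $\vec x_i$. Any context in $R_i$ accepts both, so
$\vec v_i\approx_L\vec x_i$. The second assertion now follows from
\eqref{eq:cong} and $\cl(K)\subseteq L$. The start rules then give
$L(\widehat G(K))\subseteq L$.

For each nonterminal $A$ of $G$, the tuples accepted by $\chi_A$ form at most
$k^f$ classes of $\approx_L$. Enlarge $\TS(G)$ in two ways. For each such class
$C$, add the words $\chi_A[\vec u]$ for at most $m$ tuples $\vec u\in C$ whose
features span $\lambda(C)$. For any two distinct classes accepted by $\chi_A$,
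choose a context that accepts exactly one of them, and add one word of $L$ in
which it is observed. The resulting sample has at most
$(2m^b+k^fm+k^{2f})|G|$ words.

Let $K\subseteq L$ contain this sample. Then $\cl(K)=L$, so all tuples of a
class $C$ as above have the same row $R_C$. A tuple with row $R_C$ is accepted
by $\chi_A$, and the added contexts force it to lie in $C$. Hence
$O_{R_C}\subseteq C$ and $V_{R_C}=\spn\lambda(C)$. Suppose that a rule of $G$
produces $\vec x=\rho(\vec x_1,\dots,\vec x_r)$ in a derivation, and let
$C,C_1,\dots,C_r$ be the classes of these tuples. The template $\rho$ is
observed, and it maps $C_1\times\dots\times C_r$ into $C$ by \eqref{eq:cong}. So
$R_C\to\rho(R_{C_1},\dots,R_{C_r})$ is a rule of $\widehat G(K)$. Every
derivation of $G$ is thus simulated, and $L\subseteq L(\widehat G(K))$.
\end{proof}

\subsection{Extracting a grammar at rank one}

For $b=1$ we use a different extraction, for which the test set alone is
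characteristic. Start with a grammar $H$ having a nonterminal $[\vec z]$ for
each observed tuple and the start rules $\widehat S\to[(w)]$ for $w\in K$.
Include all rules $[\vec z]\to\vec u$ and $[\vec z]\to\rho([\vec u])$ with
$\vec z,\vec u,\rho$ observed and of matching arities. Repeat the following two
steps.
\begin{enumerate}[leftmargin=*]
\item Compute a test set of the reachable and productive part of $H$ by
Lemma~\ref{lem:complete}(iii). If it is contained in $\cl(K)$, output that part.
\item Otherwise take a test word $w\notin\cl(K)$ with its derivation
\[
 \widehat S\to[\vec z_0],\quad[\vec z_0]\to\rho_1([\vec z_1]),\quad\dots,\quad
 [\vec z_{n-1}]\to\rho_n([\vec z_n]),\quad[\vec z_n]\to\vec u.
\]
Put $w_i:=\rho_1(\cdots\rho_i(\vec z_i)\cdots)$ for $i\le n$, and
$w_{n+1}:=w$. Since $w_0\in K$, there is a first $i$ with $w_i\in\cl(K)$ and
$w_{i+1}\notin\cl(K)$. Delete the rule applied to $[\vec z_i]$ at this step.
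\end{enumerate}
All choices are made in a fixed order, so the procedure is set-driven. Start
rules and rules $[\vec z]\to\vec z$ are never deleted, so $H$ always generates
the sample.

\begin{proposition}[Reconstruction at rank one]\label{prop:rankone}
The procedure runs in time polynomial in $\Phi_k$ and $\|K\|_+$. If
$K\subseteq L\in\Cl f1$, its output generates a subset of $L$. For every
$(f,1)$-presentation $G$ of $L$, the set $\TS(G)$ is a characteristic sample.
\end{proposition}

\begin{proof}
There are polynomially many rules. Each round takes polynomial time, and each
round except the last deletes a rule. On termination, the test set of the output
lies in $\cl(K)\subseteq L$. By Lemma~\ref{lem:complete}(ii), so does its
language lie in $L$.

Suppose that $\TS(G)\subseteq K\subseteq L$, so that $\cl(K)=L$. Call a rule
$[\vec z]\to\rho([\vec u])$ \emph{correct} if $\vec z\approx_L\rho(\vec u)$, and
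a rule $[\vec z]\to\vec u$ correct if $\vec z\approx_L\vec u$. A deleted rule is
not correct, because the context formed by $\rho_1,\dots,\rho_i$ distinguishes
its two sides.

By Lemma~\ref{lem:guard} and the common context $\chi_A$, every
$\vec x\in L_A$ is $\approx_L$-equivalent to a member of $U_A$. We claim that
$[\vec z]$ derives $\vec x$ by correct rules for every observed
$\vec z\approx_L\vec x$. If $\vec x$ comes from a constant rule of $G$, then it
is observed and $[\vec z]\to\vec x$ is correct. If $\vec x=\rho(\vec y)$ comes
from $A\to\rho(B)$, choose $\vec u\in U_B$ with $\vec u\approx_L\vec y$. Then
$[\vec z]\to\rho([\vec u])$ is correct by \eqref{eq:cong}, and induction applies
to $\vec y$. The basis chosen for the start symbol consists of sample words, so
the output generates all of $L$.
\end{proof}

\section{Data Complexity under a Latent Observation}

\begin{theorem}[Learning under a latent observation]\label{thm:main}
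Fix $\Sigma$, $f$ and $b$. There is a set-driven learner which, given $k$,
identifies $\Cl fb$ from positive data. For every $(f,b)$-presentation $G$ of a
language $L\in\Cl fb$, it has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item On a sample $K\subseteq L$ it outputs an MCFG of fan-out at most $f$ and
rank at most $b$ for a subset of $L$, in time
$2^{O(\sqrt k\log^2k)}\|K\|_+^{O(1)}$.
\item $L$ has a characteristic sample of at most $2^{O(\sqrt k\log^2k)}|G|$
words.
\item If $b=1$, this sample can be chosen of total size
$2^{O(\sqrt k\log^2k)}|G|^3$.
\end{enumerate}
\end{theorem}

\begin{proof}
The learner constructs $\lambda$ by Theorem~\ref{thm:linear}. For $b\ge2$ it
outputs $\widehat G(K)$, and Proposition~\ref{prop:general} applies. For $b=1$
use Proposition~\ref{prop:rankone} and Lemma~\ref{lem:complete}(iii). Every text
eventually contains the characteristic sample.
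\end{proof}

\begin{remark}
Since no hypothesis overgeneralizes, the conservative wrapper of
\cite[Corollary~5.7]{Kuriyama} also makes the grammar itself converge. Part
(iii) cannot extend to $b\ge2$, even with a supplied observation, because small
binary grammars generate $\{0^{2^n}\}$ \cite{ClarkEyraud,Kuriyama}.
\end{remark}

\begin{theorem}[Lower bounds]\label{thm:lower}
The following hold for all sufficiently large $k$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item There is a finite language in $\Cl11$, with a $(1,1)$-presentation of size
$O(\sqrt k\log k)$, all of whose characteristic samples have
$2^{\Omega(\sqrt k\log k)}$ words. This holds for every learner identifying
$\Cl11$, whether or not it is set-driven.
\item Every $k$-universal linear observation has dimension
$2^{\Omega(\sqrt k\log k)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $s$ be the largest power of two with $600s^2+6\le k$. Then
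$s!=2^{\Omega(\sqrt k\log k)}$. Put $L:=\bin L_s$ and $v_\tau:=\bin w_\tau$, as
in Example~\ref{ex:tables}. The language $L$ has a right-linear grammar of size
$O(s\log s)$. By Proposition~\ref{prop:tables} and Lemma~\ref{lem:binary}, the
class contains $L$ and every $L\setminus\{v_\tau\}$.

If a characteristic sample for $L$ omitted $v_\tau$, then on any text for
$L\setminus\{v_\tau\}$ the learner would eventually always conjecture $L$. So
the sample contains all $s!$ words $v_\tau$, which proves (i).

The observation $\hat\eta_\tau$ has size at most $k$ and distinguishes $v_\tau$
from every other $v_{\tau'}$. By Lemma~\ref{lem:guard}, the matrices
$\lambda(v_\tau)$ are linearly independent for every $k$-universal $\lambda$.
Hence $D^2\ge s!$.
\end{proof}

\begin{corollary}[The square-root law]
Let $c_f(k)$ be the infimum of the numbers $c$ for which some learner
identifying $\Cl f1$ has a characteristic sample of size at most $c|G|^3$ for
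every $(f,1)$-presentation $G$ of a target. For every fixed $f$,
\[
 c_f(k)=2^{k^{1/2+o(1)}}.
\]
Moreover, $\Omega(\sqrt k\log k)\le\log c_1(k)\le O(\sqrt k\log^2k)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives the upper bounds, and Theorem~\ref{thm:lower} gives
the lower bound for $f=1$. For general $f$ we use Kuriyama's family
\cite[Lemma~7.21]{Kuriyama}. If $k\ge n(n+1)/2+2$, the class contains
$\{0,1\}^n$ and each language obtained from it by deleting one word. As above,
every characteristic sample for $\{0,1\}^n$ has $2^n$ words, while this language
has a presentation of size $O(n)$.
\end{proof}

Following \cite{Kuriyama}, write $u\equiv_kv$ if $u$ and $v$ agree under every
observation of size at most $k$. The index of $\equiv_k$ is the least size of a
finite observation that determines all of them. It was known to be at least
$\operatorname{lcm}(1,\dots,k)=2^{\Theta(k)}$ \cite[Corollary~7.17]{Kuriyama}.

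\begin{corollary}[Size of universal finite observations]\label{cor:index}
As $k\to\infty$,
\[
 \Omega(\sqrt k\log k)\le\log\log\,[\Sigma^*:{\equiv_k}]\le O(\sqrt k\log^2k).
\]
The canonical learner of \cite{Kuriyama}, run with any finite observation
refining all observations of size at most $k$, needs
$2^{2^{\Omega(\sqrt k\log k)}}$ examples for the target $\Sigma^+$.
\end{corollary}

\begin{proof}
Words with the same $\lambda$-value are $\equiv_k$-equivalent, and $\lambda$
takes at most $p^{D^2}$ values. This gives the upper bound.

For the lower bound, take $s$ as in Theorem~\ref{thm:lower}. For a set
$\mathcal T$ of bijections, concatenate the words $w_\tau$ with
$\tau\in\mathcal T$. The result lies in $Y_\tau$ exactly when
$\tau\in\mathcal T$. The binary encodings of these $2^{s!}$ words are therefore
pairwise inequivalent.

Finally, every word generated by the canonical hypothesis has the same
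observation value as some sample word \cite[Proposition~5.3]{Kuriyama}. To
generate $\Sigma^+$, the sample must meet every $\equiv_k$-class that contains a
nonempty word.
\end{proof}

\section{Comparison with Distributional Learning}\label{sec:comparison}

\subsection{Relation to fixed-observation learning}

The learners of \cite{ClarkEyraud,Yoshinaka11} merge two objects after seeing
one shared context. Supplied types restrict these merges in Yoshinaka's
many-sorted framework \cite{Yoshinaka15} and in Kuriyama's work
\cite{KuriyamaCFG,Kuriyama}. The later paper \cite{KuriyamaTradeoffs} studies how
the choice of a supplied observation affects the data needed by a specified
learner. To our knowledge, the bounds of \cite{Kuriyama} were the best available
for a latent observation of bounded size.

The universal refinement asks for one observed tuple that agrees with a new
tuple under every candidate observation. The span guard allows a different
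observed tuple for each candidate, without computing which one it is.
Corollary~\ref{cor:index} and Theorem~\ref{thm:main} show that this freedom saves
a full exponential.

\subsection{Query-based methods and algebraic background}

Once the closure supplies a membership test, our grammar extractions adapt
familiar methods. Rows come from observation tables \cite{Angluin87}, which were
used for congruential grammars in \cite{Clark10,YoshinakaClark}. Locating a
faulty rule along a derivation is Shapiro's contradiction backtracing
\cite{Shapiro}. The saturation that computes the bases $U_A$ is the usual one for
weighted automata \cite{Schutzenberger}. Our learner makes no queries: the
closure answers membership questions, and test sets reveal overgeneralization.

The filtration of a monoid algebra by $\mathcal J$-classes is standard
\cite{Steinberg}, as is the greedy covering step in
Proposition~\ref{prop:cover} \cite{Chvatal}. The index of $\equiv_k$ is a monoid
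analogue of normal intersection growth in groups \cite{BBKM}. The number of
congruences of given index on a free semigroup is studied in \cite{BFS}.

\section{Conclusion}

Withholding an observation of size $k$ costs a positive-data learner a factor
$2^{k^{1/2+o(1)}}$ in characteristic data, and this factor also suffices for
running time. Although there are exponentially many candidate observations, they
span a space of dimension only $2^{k^{1/2+o(1)}}$, and linear dependence in that
space is enough to justify substitution.

We have not determined the logarithmic factor in the exponent. For universal
linear observations and for learning at fan-out one, it lies between $\log k$
and $\log^2k$. For learning at higher fan-out it lies between $1$ and $\log^2k$.
The constants in our upper bounds also depend on the branching cap.

\begin{thebibliography}{99}\small
\bibitem{Angluin80} D.~Angluin. Inductive inference of formal languages from positive data. \emph{Information and Control} 45 (1980), 117--135.
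\bibitem{Angluin87} D.~Angluin. Learning regular sets from queries and counterexamples. \emph{Information and Computation} 75 (1987), 87--106.
\bibitem{BFS} A.~Bailey, M.~Finn-Sell and R.~Snocken. Subsemigroup, ideal and congruence growth of free semigroups. \emph{Israel J. Math.} 215 (2016).
\bibitem{BBKM} I.~Biringer, K.~Bou-Rabee, M.~Kassabov and F.~Matucci. Intersection growth in groups. \emph{Trans. Amer. Math. Soc.} 369 (2017).
\bibitem{Chvatal} V.~Chv\'atal. A greedy heuristic for the set-covering problem. \emph{Math. Oper. Res.} 4 (1979), 233--235.
\bibitem{Clark10} A.~Clark. Distributional learning of some context-free languages with a minimally adequate teacher. In \emph{Proc. ICGI}, 2010.
\bibitem{ClarkEyraud} A.~Clark and R.~Eyraud. Polynomial identification in the limit of substitutable context-free languages. \emph{J. Mach. Learn. Res.} 8 (2007), 1725--1745.
\bibitem{CliffordPreston} A.~H. Clifford and G.~B. Preston. \emph{The Algebraic Theory of Semigroups}, Vol.~I. Amer. Math. Soc., 1961.
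\bibitem{Gold} E.~M. Gold. Language identification in the limit. \emph{Information and Control} 10 (1967), 447--474.
\bibitem{Higuera} C.~de~la Higuera. Characteristic sets for polynomial grammatical inference. \emph{Machine Learning} 27 (1997), 125--138.
\bibitem{KuriyamaCFG} T.~Kuriyama. Distributional learning of context-free languages under fixed finite-semigroup typing. arXiv:1409.6247.
\bibitem{Kuriyama} T.~Kuriyama. The value of finite observation in positive-data learning of multiple context-free languages. arXiv:2605.11644, 2026.
\bibitem{KuriyamaTradeoffs} T.~Kuriyama. Observer--fragmentation--exposure tradeoffs: from rectangular CFG exposure to ordered MCFG scheduling. arXiv:2609.34560, 2026.
\bibitem{Lev} A.~Lev. On large subgroups of finite groups. \emph{J. Algebra} 152 (1992), 434--438.
\bibitem{Lewin} J.~Lewin. A matrix representation for associative algebras~I. \emph{Trans. Amer. Math. Soc.} 188 (1974), 293--308.
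\bibitem{Pyber} L.~Pyber. Enumerating finite groups of given order. \emph{Ann. of Math.} 137 (1993), 203--220.
\bibitem{Ronyai} L.~R\'onyai. Computing the structure of finite algebras. \emph{J. Symbolic Comput.} 9 (1990), 355--373.
\bibitem{Schutzenberger} M.-P. Sch\"utzenberger. On the definition of a family of automata. \emph{Information and Control} 4 (1961), 245--270.
\bibitem{Seki} H.~Seki, T.~Matsumura, M.~Fujii and T.~Kasami. On multiple context-free grammars. \emph{Theoret. Comput. Sci.} 88 (1991), 191--229.
\bibitem{Shapiro} E.~Y. Shapiro. \emph{Algorithmic Program Debugging}. MIT Press, 1983.
\bibitem{Steinberg} B.~Steinberg. \emph{Representation Theory of Finite Monoids}. Springer, 2016.
\bibitem{Yoshinaka11} R.~Yoshinaka. Efficient learning of multiple context-free languages with multidimensional substitutability from positive data. \emph{Theoret. Comput. Sci.} 412 (2011), 1821--1831.
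\bibitem{Yoshinaka15} R.~Yoshinaka. General perspective on distributionally learnable classes. In \emph{Proc. Mathematics of Language 14}, 2015, 87--98.
\bibitem{YoshinakaClark} R.~Yoshinaka and A.~Clark. Polynomial time learning of some multiple context-free languages with a minimally adequate teacher. In \emph{Formal Grammar}, LNCS 7395, Springer, 2012.
\end{thebibliography}

\end{document}
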